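\documentclass[journal,9pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\set}{Set}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bu}{\mathbf{u}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{The shortest experiment for switched ARX systems with hidden switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines how many samples are needed to identify a switched ARX system whose switching signal is not observed, and which inputs deliver them. Let $s$ be the number of subsystems and $n$ the number of parameters of each. We assume an explicit reachability condition, which almost every system satisfies. Then, for almost every input and for all switching signals at once, noise-free data determine the subsystems if and only if each has been active at least $n+1$ times, except that one may have been active only $n$ times. No input does better. The minimal number of samples is therefore $s(n+1)-1$. Earlier conditions require on the order of $ns^2$ samples or more, together with rank properties which are assumed rather than derived from the input. We also give one explicit input which serves all reachable systems, and error bounds for the least sum-of-minimums estimator under noise.
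\end{abstract}

\section{Introduction}
A switched ARX system produces each output sample with one of $s$ linear subsystems, or modes, each described by $n$ parameters. The active mode may change at every step, possibly as a function of the signals themselves, and it is not measured. Identification consists in recovering all the modes from one input-output record \cite{Lauer19}. This paper asks how the input should be chosen, and how long the record must be, for this to be possible.

For a single linear system these questions are answered by the fundamental lemma of Willems et al.\ \cite{Willems05} and, with the exact minimal length, by Camlibel, van Waarde and Rapisarda \cite{Camlibel24}. Conditions on the input are also known when the switching signal is observed \cite{Petreczky11}. For hidden switching, the available conditions bear on the regressors instead. The algebraic method needs a rank condition in a lifted space, and hence $\binom{n+s}{n}-1$ samples \cite{Vidal03,Vidal08}. Bako \cite{Bako11,Bako20} needs $s\nu_n(X)$ samples from each mode, where the genericity index $\nu_n(X)\geq n$ is the least number such that any $\nu_n(X)$ regressors span $\R^n$. To our knowledge the best count for arbitrary switching is $((n-1)s^2+(n+1)s)/2$. It is due to Mu, Chen, Cheng and Bai \cite{Mu21}, who suggest that their condition is close to tight. A variant under a minimum dwell time appears in \cite{Zheng24}. These results leave the design problem open, because the regressors contain past outputs and so depend on the unknown system and on its switching history. It is asserted in \cite{Bako20}, without proof, that a random input gives $\nu_n(X)=n$ under suitable minimality conditions, and experiment design is put forward there as the motivation for studying informativity.

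The purpose of this paper is to find the shortest informative experiment. We call a sample reachable if, with the switching signal held fixed, its regressor can be steered anywhere by the current input and the $n$ previous ones. We prove that for every system, almost every input and every switching signal, no false model fits $n+1$ reachable samples. This yields a necessary and sufficient condition for exact recovery, and the minimal length $s(n+1)-1$. Since $ns$ samples are needed even when the switching is observed, hiding it costs exactly $s-1$ samples. For $n=s=10$ the minimum is $109$, against $505$ in \cite{Mu21}, $1000$ in \cite{Bako20} and $184755$ in \cite{Vidal03}.

For independently drawn regressors, the rule that a false model fits only $n$ samples is elementary, and it underlies consensus methods \cite{Fischler81}. Along a trajectory, however, a new regressor may bring only one new free variable. Keeping only samples far apart in time restores independence but loses a factor $n$. Our main tool is a rank estimate for overlapping regressors which loses nothing. It enters a dimension count of the kind used for Hankel and other $1$-generic matrices \cite{Eisenbud88}, although the regressor matrix of a switched system need not be $1$-generic.

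Three results complete the analysis. First, reachability along all switching paths is exactly what keeps $\nu_n(X)$ bounded, whereas minimality of the modes is not enough. Second, one explicit input identifies all reachable systems, and growth of order $s^2$ is the price of such uniformity. Third, under white-noise excitation the least sum-of-minimums (LSM) estimator of \cite{Bako20} has an explicit error bound proportional to the mean noise amplitude. As in \cite{Bako20}, the subject is the information in the data, and we make no claim of computational efficiency.

\paragraph{Outline}
Section \ref{sec:problem} sets up the problem. Section \ref{sec:exact} treats exact recovery and Section \ref{sec:noise} treats dense noise. Section \ref{sec:conclusion} concludes, and some proofs are deferred to the appendix.

\paragraph{Notation}
$\set(A)$ is the set of columns of a matrix $A$, and $|S|$ is the size of a finite set $S$. For a set $S$ of times, $X_S$ is the matrix with columns $x_t$, $t\in S$, the vector $\mathbf{y}_S$ has entries $y_t$, $t\in S$, and $Z_S$ is $X_S$ with the row $\mathbf{y}_S^\top$ added on top. Dimensions of varieties are taken over $\C$.

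\section{The experiment design problem}\label{sec:problem}
\subsection{The system and the data}
Consider the system
\begin{align}
y_t&=x_t^\top a^\circ_{\sigma(t)}+v_t,\label{eq:sys}\\
x_t&=[\,y_{t-1}\ \cdots\ y_{t-n_a}\ \ u_t^\top\ \cdots\ u_{t-n_b}^\top\,]^\top\in\R^n,\label{eq:reg}
\end{align}
with output $y_t\in\R$, input $u_t\in\R^{n_u}$, noise $v_t$ and switching signal $\sigma(t)\in\{1,\ldots,s\}$. The columns of $A^\circ=[a_1^\circ\ \cdots\ a_s^\circ]$ are distinct, the orders are known, and $n,s\geq2$. Stability is not assumed.

The experiment starts at a time $t_0\leq1$ from an arbitrary initial condition, which consists of the fewer than $n$ past values entering $x_{t_0}$. We write $\bu=(u_{t_0},\ldots,u_N)\in\R^d$ for the whole input and $\|v\|_1=\sum_{t=t_0}^N|v_t|$. The data are $\varpi^N=((x_t,y_t))_{t\in\T}$, where $\T=\{1,\ldots,N\}$, and $X=X_\T$. Mode $i$ generates the samples $I_i=\{t\in\T:\sigma(t)=i\}$, and $N_i=|I_i|$.

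\subsection{The estimator and informative data}
Following \cite{Bako20}, the LSM estimator is
\begin{align*}
\Psi(\varpi^N)&=\big\{\set(\hat A):\hat A\in\argmin_{A\in\R^{n\times s}}\mathcal{J}(A)\big\},\\
\mathcal{J}(A)&=\sum_{t\in\T}\min_i|y_t-x_t^\top a_i|.
\end{align*}
A vector $b$ \emph{fits} sample $t$ if $y_t=x_t^\top b$, and a matrix fits it if one of its columns does. Noise-free data are called \emph{informative} if $\Psi(\varpi^N)=\{\set(A^\circ)\}$. When $v=0$, the minimizers of $\mathcal{J}$ are exactly the matrices which reproduce the data under some switching signal. Hence no estimator can determine the modes from data which are not informative.

\subsection{Reachable samples}
For fixed $\sigma$, $v$ and initial condition, the regressor is affine in the input:
\begin{equation}\label{eq:affine}
x_t=L_t\bu+c_t.
\end{equation}
The matrix $L_t$ depends only on $A^\circ$ and $\sigma$, and it involves no input later than $t$. Let $R_t^\ell$ consist of the columns of $L_t$ which multiply the inputs $u_\tau$ with $\max(t_0,t-\ell)\leq\tau\leq t$. If $t-\ell\geq t_0$, then $R_t^\ell$ depends only on $A^\circ$ and on the word $\sigma(t-\ell),\ldots,\sigma(t-1)$.

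\begin{definition}
Sample $t\in\T$ is \emph{$\ell$-reachable} under $\sigma$ if $\rank R_t^\ell=n$. The system is \emph{pathwise $\ell$-reachable} if this rank is $n$ for each of the $s^\ell$ words.
\end{definition}

The second notion is pathwise controllability \cite{Babaali03}, applied to the regressor. When $t_0\leq1-\ell$, it makes every sample $\ell$-reachable under every $\sigma$.

\begin{lem}\label{lem:generic}
Every system with $n_a=0$ is pathwise $n$-reachable. For any orders, so is every $A^\circ$ outside a proper algebraic subset of $\R^{n\times s}$.
\end{lem}
\begin{proof}
The first claim is immediate. For the second, the maximal minors of $R_t^n$ are polynomials in $A^\circ$, so it suffices to find one parameter matrix, with distinct columns or not, at which the rank is $n$. Let every mode output the first entry of $u_{t-n_b}$. Since $n_a+n_b\leq n$, the entries of $x_t$ are then $n$ different entries of $u_{t-n},\ldots,u_t$.
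\end{proof}

\section{Exact recovery from a generic input}\label{sec:exact}
\subsection{A rank estimate for overlapping regressors}
In this subsection we fix $A^\circ$, $\sigma$, an integer $\ell\geq n$ and a nonempty set $S$ of $\ell$-reachable samples. The matrix $X_S$ loses rank when some $\eta\neq0$ satisfies $\eta^\top x_t=0$ for all $t\in S$. For a given $\eta\in\C^n$, the number of independent conditions that this puts on the input is
$$\rk_S(\eta)=\dim\operatorname{span}\{\eta^\top L_t:t\in S\}.$$
Switching can make this number much smaller than $|S|$. The next lemma limits the loss for vectors which ignore the latest outputs. Write
$$\eta^\top x_t=\sum_{j=1}^{n_a}\alpha_jy_{t-j}+\sum_{j=0}^{n_b}\beta_j^\top u_{t-j},$$
and let $E_k=\{\eta\in\C^n:\alpha_j=0\text{ for all }j<k\}$. This subspace has codimension at most $k-1$.

\begin{lem}\label{lem:rank}
If $1\leq k\leq\ell$ and $0\neq\eta\in E_k$, then $\rk_S(\eta)\geq k|S|/\ell$.
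\end{lem}
\begin{proof}
Let $j_y\geq k$ be the least $j$ with $\alpha_j\neq0$, and $j_u$ the least $j$ with $\beta_j\neq0$. Either is $\infty$ if there is no such $j$.

Suppose first that $j_u<j_y$. For $t\in S$ we have $t-j_u\geq t_0$, since otherwise $L_t$ would have a zero row. The form $\eta^\top L_t$ has coefficient $\beta_{j_u}\neq0$ on $u_{t-j_u}$ and involves no later input. These forms are triangular, so $\rk_S(\eta)=|S|\geq k|S|/\ell$.

Suppose now that $j_u\geq j_y$. Then $j_y$ is finite and every lag in $\eta$ is at least $k$. In particular,
\begin{equation}\label{eq:causal}
\eta^\top L_t\text{ involves no input later than }t-k.
\end{equation}
For $0\leq h<k$, let $\eta_h$ be obtained by decreasing every lag in $\eta$ by $h$, so that $\eta^\top L_{t+h}=\eta_h^\top L_t$. The vectors $\eta_0,\ldots,\eta_{k-1}$ are linearly independent, because their smallest output lags $j_y-h$ are different.

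For an integer $q$, put $S_q=S\cap[q,q+k-1]$. If $S_q$ is nonempty, let $t'$ be its first element. The forms indexed by $S_q$ are $\eta_{t-t'}^\top L_{t'}$, $t\in S_q$. Since $R_{t'}^\ell$ has rank $n$, their restrictions to the inputs at times in $[t'-\ell,t']$ are independent. By \eqref{eq:causal} they involve no input later than $q-1$. As $t'\geq q$, their restrictions to the times in $[q-\ell,q-1]$ are therefore independent. On the other hand, by \eqref{eq:causal}, the forms indexed by $S_{q-\ell},S_{q-2\ell},\ldots$ vanish on these inputs.

Thus, when $q$ runs through one residue class modulo $\ell$, the forms indexed by $\bigcup_qS_q$ are block triangular and independent. Each $t\in S$ belongs to this union for exactly $k$ of the $\ell$ classes. For some class the union therefore has at least $k|S|/\ell$ elements.
\end{proof}

We use three standard facts about complex varieties \cite[Ch.~1]{Shafarevich13}.
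\begin{itemize}
\item A projective variety of dimension $k-1$ meets every linear subspace of codimension at most $k-1$.
\item If all fibers of a regular map $\Gamma\to Y$ have dimension at most $e$, then $\dim\Gamma\leq\dim Y+e$.
\item The zero set of a nonconstant polynomial in $\C^d$ has dimension $d-1$.
\end{itemize}

\begin{lem}\label{lem:codim}
If $|S|\geq\ell$ then, whatever the offsets $c_t$ in \eqref{eq:affine}, the set $V_S=\{\bu\in\C^d:\rank X_S<n\}$ has codimension at least $|S|/\ell$.
\end{lem}
\begin{proof}
The set $V_S$ is the projection of
$$\big\{(\bu,[\eta])\in\C^d\times\mathbb{P}^{n-1}:\eta^\top(L_t\bu+c_t)=0\ \ \forall t\in S\big\}.$$
Let $\Gamma$ be an irreducible component of this variety. Let $Y$ be the closure of its image in $\mathbb{P}^{n-1}$, and write $\dim Y=k-1$, so that $k\leq n\leq\ell$. Then $Y$ contains a point $[\eta]$ with $\eta\in E_k$. By Lemma \ref{lem:rank}, the Zariski open subset of $Y$ on which $\rk_S\geq k|S|/\ell$ is nonempty. Its preimage in $\Gamma$ is nonempty and open, hence dense. The fibers over it lie in affine subspaces of dimension at most $d-k|S|/\ell$. Consequently
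$$\dim\Gamma\leq k-1+d-k|S|/\ell\leq d-|S|/\ell,$$
where the last step uses $|S|\geq\ell$.
\end{proof}

\subsection{General position of the data and exact recovery}
Lemma \ref{lem:codim} gives codimension at least one for $\ell$ samples, and at least two for $\ell+1$ samples. The second fact is what excludes false models.

\begin{thm}\label{thm:position}
Fix any $A^\circ$, initial condition, noise sequence $v$ and integer $\ell\geq n$. There is a nonzero polynomial $P$ on $\R^d$ such that, whenever $P(\bu)\neq0$, the following hold for every switching signal $\sigma$.
\begin{enumerate}
\item[(i)] The regressors of any $\ell$ samples which are $\ell$-reachable span $\R^n$.
\item[(ii)] No $\ell$-reachable sample $t$ is fitted by an $a_j^\circ$ with $j\neq\sigma(t)$.
\item[(iii)] If $b\in\R^n$ fits a set $S$ of $\ell+1$ samples which are $\ell$-reachable, then $b=a^\circ_{\sigma(t)}$ and $v_t=0$ for all $t\in S$.
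\end{enumerate}
\end{thm}
\begin{proof}
There are finitely many switching signals and sets of samples. It suffices to find a polynomial for each of them and to take the product.

For (i), Lemma \ref{lem:codim} shows that some maximal minor of the regressor matrix is a nonzero polynomial in $\bu$. For (ii), the residual $(a^\circ_{\sigma(t)}-a_j^\circ)^\top(L_t\bu+c_t)+v_t$ is nonconstant because $\rank L_t=n$.

For (iii), if $\sigma$ is constant and $v$ vanishes on $S$, the claim follows from (i). For any other $S$ we show that $Z_S$ has a minor of order $n+1$ which is a nonzero polynomial. Wherever this minor does not vanish, no vector fits $S$.

Suppose that all these minors vanish identically. Over the field of rational functions of $\bu$, both $X_S$ and $Z_S$ then have rank $n$. So there is a vector $b(\bu)$ of rational functions with $X_S^\top b(\bu)=\mathbf{y}_S$. By Cramer's rule, $\det(X_J)\,b(\bu)$ is polynomial for every $J\subset S$ of size $n$. Hence the reduced denominator of each entry of $b$ divides every maximal minor of $X_S$, and its complex zeros lie in $V_S$. By Lemma \ref{lem:codim}, $V_S$ has codimension at least two. The denominators are therefore constant, and $b$ is a polynomial satisfying
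\begin{equation}\label{eq:identity}
\big(b(\bu)-a^\circ_{\sigma(t)}\big)^\top(L_t\bu+c_t)=v_t,\qquad t\in S.
\end{equation}

If $b$ had positive degree, its leading homogeneous part $\bar b\neq0$ would satisfy $\bar b(\bu)^\top L_t\bu=0$ for all $t\in S$. This is impossible: by Lemma \ref{lem:codim} with zero offsets, the vectors $L_t\bu$ span $\R^n$ for almost every $\bu$. Hence $b$ is constant. Now \eqref{eq:identity} gives $(b-a^\circ_{\sigma(t)})^\top L_t=0$, so $b=a^\circ_{\sigma(t)}$ and then $v_t=0$ for all $t\in S$. This contradicts the choice of $S$.
\end{proof}

The condition $P(\bu)\neq0$ holds with probability one for any input whose law has a density. An example is a reference signal or feedback law to which an arbitrarily small independent dither with a density is added. Since one polynomial serves all switching signals, $\sigma$ may depend on the input and on the state in any manner. In particular, for a pathwise $n$-reachable system and $t_0\leq1-n$, part (i) proves that $\nu_n(X)=n$ almost surely.

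We can now state the main result.

\begin{thm}\label{thm:main}
Let $v=0$, and let $\ell$ and $P$ be as in Theorem \ref{thm:position}.
\begin{enumerate}
\item[(a)] Let $P(\bu)\neq0$. The data are informative for every $\sigma$ under which each mode has at least $\ell$ samples which are $\ell$-reachable, and at most one mode has exactly $\ell$.
\item[(b)] For every system and every input, informative data satisfy
\begin{equation}\label{eq:count}
N_i\geq n\text{ for all }i,\text{ with equality for at most one }i.
\end{equation}
\end{enumerate}
Consequently, let the system be pathwise $n$-reachable and $t_0\leq1-n$. Then for almost every input and every $\sigma$, the data are informative if and only if \eqref{eq:count} holds. The least number of samples in an informative data set is $s(n+1)-1$.
\end{thm}
\begin{proof}
(a) A minimizer $\hat A$ fits every sample. Suppose that $k\geq1$ true vectors are missing from $\set(\hat A)$. Then at most $k$ columns of $\hat A$ lie outside $\set(A^\circ)$. By Theorem \ref{thm:position}(ii), these columns must fit all the $\ell$-reachable samples of the missing modes, of which there are at least $k(\ell+1)-1$. By (iii), each of these columns fits at most $\ell$ of them. Hence $k(\ell+1)-1\leq k\ell$, that is, $k=1$. A single column then fits at least $\ell$ reachable samples of the missing mode. By (i) it equals that mode, a contradiction.

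(b) If $\rank X_{I_i}<n$, then $a_i^\circ$ can be moved in a direction orthogonal to its regressors while $\mathcal{J}$ remains zero. So informative data have $\rank X_{I_i}=n$ and $N_i\geq n$ for all $i$.

Suppose that $N_1=N_2=n$. No sample in $I_1\cup I_2$ is fitted by both $a_1^\circ$ and $a_2^\circ$. Otherwise one of these vectors would be needed for only $n-1$ samples and could be moved. Put $M=X_{I_1}^{-1}X_{I_2}$ and take $t\in I_1$. Since $\sum_{t'}M_{tt'}(M^{-1})_{t't}=1$, there is $t'\in I_2$ with $M_{tt'}(M^{-1})_{t't}\neq0$. Exchanging $t$ and $t'$ therefore leaves two bases of regressors. Let $b_1$ and $b_2$ fit the two new sets of samples. As $n\geq2$, each of these sets meets both $I_1$ and $I_2$, so neither $b_1$ nor $b_2$ equals $a_1^\circ$. Replacing $a_1^\circ,a_2^\circ$ by $b_1,b_2$ gives a minimizer from which $a_1^\circ$ is missing, a contradiction.

The last assertion is the case $\ell=n$.
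\end{proof}

Theorem \ref{thm:main} says that, for a pathwise $n$-reachable system, only the number of visits to each mode matters. Their order and their spacing are irrelevant. It also says that a random input is optimal: it succeeds for every switching signal for which some input succeeds. The proof uses only that minimizers have zero residuals, so the result holds for the quadratic loss as well.

Theorem \ref{thm:position}(iii) also covers sparse noise, including its propagation through the dynamics.

\begin{cor}\label{cor:outliers}
Let the system be pathwise $n$-reachable, let $t_0\leq1-n$, and fix any noise sequence. For almost every input and every $\sigma$, the vectors which fit at least $n+1$ samples are exactly the modes which have at least $n+1$ samples with $v_t=0$.
\end{cor}

Thus any number of outliers of any size can be tolerated, provided they are independent of the input and leave $n+1$ clean samples in each mode. The number $s$ need not be known. The LSM estimator cannot replace this counting rule. Indeed, $\mathcal{J}(A^\circ)\to\infty$ as $v_N\to\infty$, whereas a matrix which devotes one column to sample $N$ has bounded cost.

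\begin{rem}
The proofs are unchanged if $u_t$ is omitted from \eqref{eq:reg}. They also extend to $p$ outputs. In the proof of Lemma \ref{lem:codim} one then uses $E_{\lceil k/p\rceil}$, whose codimension is at most $k-1$. Theorem \ref{thm:position} follows whenever $p\ell\geq n$, with $p\ell$ samples in (i) and $p\ell+1$ in (iii).
\end{rem}

\subsection{On the reachability condition}
Minimality of the modes cannot replace reachability along paths. Consider the two modes
$$y_t=\tfrac12y_{t-1}\pm\big(u_t+\tfrac12u_{t-1}\big).$$
Both are stable and have no pole-zero cancellation. If they alternate from rest, then by induction $y_t=\pm u_t$, with the sign of the active mode. Two static gains explain the data, whatever the input and the length of the experiment.

Nor can the dependence on $\ell$ be removed from Theorem \ref{thm:position}. Take $n_a=2$ and $n_b=0$, and use the mode $y_t=u_t$ at times $-1$ and $0$, followed by the mode $y_t=y_{t-2}$. The samples $1,\ldots,\ell-1$ are $\ell$-reachable, and the false model $y_t=(u_{-1}/u_0)y_{t-1}$ fits all the odd ones.

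By Theorem \ref{thm:position}(i), pathwise $\ell$-reachability with $\ell\geq n$ and $t_0\leq1-\ell$ gives $\nu_n(X)\leq\ell$ for almost every input, for all $N\geq\ell$ and all $\sigma$. The converse is as follows.

\begin{prop}\label{prop:converse}
Suppose that the system is not pathwise $\ell$-reachable for any $\ell$. Then there is a switching signal of some period $q$ such that, from rest and without noise, the regressors $x_q,x_{2q},\ldots$ lie in one hyperplane for every input. In particular $\nu_n(X)>\lfloor N/q\rfloor$ whenever it is defined.
\end{prop}
\begin{proof}
See Appendix \ref{app:converse}.
\end{proof}

\subsection{A single input for all systems}
The exceptional inputs of Theorem \ref{thm:position} depend on the system. One may instead ask for an input which, as in the fundamental lemma, works even when the system and the outliers are chosen with knowledge of it. Such an input exists, at the price of a longer experiment. The proof counts parameters in the spirit of Sontag \cite{Sontag02}.

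\begin{thm}\label{thm:universal}
Let the $j$-th entry of $\bu$ be $\cos\sqrt{p_j}$, where $p_j$ is the $j$-th prime. Take any $A^\circ$, initial condition, $\sigma$ and $\ell$, and any noise with at most $r$ nonzero values. If mode $i$ has more than
$$(\ell+1)(2ns+n+r)+r$$
samples which are $\ell$-reachable, then $a_i^\circ$ is a column of every $B\in\R^{n\times s}$ which fits all but at most $r$ samples.

Conversely, let $n_a=0$. For any input, initial condition and $\sigma$ with $\min_iN_i\leq s(n-1)$, there is a system whose noise-free data are not informative.
\end{thm}
\begin{proof}
The Lindemann--Weierstrass theorem \cite{Baker75} states that the exponentials of algebraic numbers which are linearly independent over $\mathbb{Q}$ are algebraically independent. It applies to the numbers $\sqrt{-p_j}$. Each $\exp\sqrt{-p_j}$ is algebraic over $\mathbb{Q}(\cos\sqrt{p_j})$, so the $d$ entries of $\bu$ are algebraically independent.

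Let $\mathbb{K}$ be the field generated by $A^\circ$, $B$, the initial condition and the noise. Its transcendence degree over $\mathbb{Q}$ is at most $e=2ns+n+r$. Suppose that $a_i^\circ\notin\set(B)$. More than $(\ell+1)e$ reachable samples of mode $i$ are fitted by $B$, and more than $e$ of them lie in one residue class modulo $\ell+1$. Each of these gives an affine equation over $\mathbb{K}$,
$$(a_i^\circ-b)^\top(L_t\bu+c_t)+v_t=0,$$
where $b$ is a column of $B$ which fits $t$. By reachability this equation involves an input at a time in $[t-\ell,t]$, and the earlier equations do not. The linear parts are therefore independent. So $\mathbb{K}(\bu)$ has transcendence degree less than $d-e$ over $\mathbb{K}$, and less than $d$ over $\mathbb{Q}$. This is a contradiction.

For the converse, note that the regressors do not depend on the system. Say $N_1\leq s(n-1)$, and split $I_1$ into $s$ sets of at most $n-1$ samples. Choose distinct nonzero vectors $\eta_1,\ldots,\eta_s$, with $\eta_j$ orthogonal to the regressors of the $j$-th set. The data generated by $[0\ \eta_2\ \cdots\ \eta_s]$ are also fitted by $[\eta_1\ \eta_2\ \cdots\ \eta_s]$.
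\end{proof}

For fixed $n$ and $\ell$, the number of visits per mode which guarantees recovery uniformly over all systems thus grows linearly with $s$. This accounts for the factor $s$ in the condition $N_i\geq s\nu_n(X)$ of \cite{Bako20}. By Theorem \ref{thm:main}, the factor disappears once the unknown system is fixed before the input is drawn.

\section{Error bounds under dense noise}\label{sec:noise}
\subsection{Stability with $n+1$ samples per mode}
Exact recovery is stable under small noise, even if the noise depends on the input. For a minimizer $\hat A$ of $\mathcal{J}$, let $\hat\sigma(t)$ be the index of any column with smallest residual at time $t$. Since $\mathcal{J}(\hat A)\leq\mathcal{J}(A^\circ)\leq\|v\|_1$, the triangle inequality gives
\begin{equation}\label{eq:basic}
\sum_{t\in\T}e_t\leq2\|v\|_1,\qquad e_t=\big|x_t^\top(a^\circ_{\sigma(t)}-\hat a_{\hat\sigma(t)})\big|.
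\end{equation}

\begin{prop}\label{prop:stable}
Let the system be pathwise $n$-reachable, let $t_0\leq1-n$, and fix the initial condition. For almost every input there are $\varepsilon,D>0$ with the following property. For every $\sigma$ with $\min_iN_i\geq n+1$, every noise with $\|v\|_1\leq\varepsilon$ and every minimizer $\hat A$, there is a permutation $\pi$ such that $\hat\sigma=\pi\circ\sigma$ on $\T$ and
$$\sum_i\|\hat a_{\pi(i)}-a_i^\circ\|_2\leq2\|v\|_1/D.$$
\end{prop}
\begin{proof}
See Appendix \ref{app:stable}.
\end{proof}

In particular, the comparability hypothesis of \cite{Bako20} holds at small noise with $n+1$ samples per mode.

\subsection{An explicit bound for a white-noise input}
The constants in Proposition \ref{prop:stable} are not explicit, and they may be poor. A longer experiment gives explicit ones. Let $m=\min_iN_i$, and let $\Delta$ and $\Lambda$ be the smallest and largest of the distances $\|a_i^\circ-a_j^\circ\|_2$, $i\neq j$. We scale the signals so that the input has unit variance.

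\begin{thm}\label{thm:noise}
Fix $A^\circ$, $\sigma$, $v$ and the initial condition, and let $\bu$ be standard Gaussian. Suppose that $R_t^\ell(R_t^\ell)^\top\succeq\gamma^2I$ for all $t\in\T$, where $0<\gamma\leq1$. Let $K\geq1$ and $0<\delta<1$, and put $\kappa=K^2\Lambda sN/(\gamma^2\Delta m)$. Assume that
\begin{align}
m&\geq16(\ell+1)\big[(n+1)\log(2^{17}\kappa)+\log(3/\delta)\big],\label{eq:m}\\
\|v\|_1&\leq2^{-14}\,\frac{\gamma^2\Delta m^2}{KsN}.\label{eq:v}
\end{align}
Then, with probability at least $1-\delta-\Pr(\max_{t\in\T}\|x_t\|_2>K)$, every minimizer $\hat A$ of $\mathcal{J}$ satisfies
\begin{equation}\label{eq:bound}
\sum_i\frac{N_i}{N}\,\|\hat a_{\pi(i)}-a_i^\circ\|_2\leq\frac{171}{\gamma}\,\frac{\|v\|_1}{N}
\end{equation}
for some permutation $\pi$.
\end{thm}
\begin{proof}
See Appendix \ref{app:noise}.
\end{proof}

The right side of \eqref{eq:bound} is the mean noise amplitude divided by the reachability margin, with no further dependence on $n$, $s$ or $N$. For equally frequent modes, \eqref{eq:v} allows a mean amplitude of order $\gamma^2\Delta/(Ks^3)$, and $s$ enters \eqref{eq:m} only through a logarithm. Unlike the earlier results, Theorem \ref{thm:noise} requires the switching signal to be independent of the input.

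\section{Conclusion}\label{sec:conclusion}
We have determined the shortest informative experiment for a pathwise $n$-reachable switched ARX system with hidden switching. After $n$ initial steps it records $s(n+1)-1$ samples, and almost every input attains this length. Only the number of visits to each mode matters, and the quadratic growth in $s$ found in earlier work is not needed for a fixed system.

Some questions remain. The bounds of Theorem \ref{thm:universal} differ by a factor of order $\ell$. The explicit noise bound uses about $\ell n$ samples per mode, up to logarithms, and we do not know whether about $n$ suffice. Finally, the exact threshold for affine or nonlinear regressors is not covered by our argument.

\appendix
\subsection{Proof of Proposition \ref{prop:converse}}\label{app:converse}
We use a descending chain argument of a kind familiar from the study of pathwise observability and controllability \cite{Babaali03,Jungers18}. Let $\xi_t$ be $x_t$ with $u_t$ removed. Without noise, $\xi_{t+1}=F_{\sigma(t)}\xi_t+G_{\sigma(t)}u_t$ for suitable matrices $F_i$ and $G_i$. Let $W_0$ be the space of all row vectors, and put
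$$W_{\ell+1}=\bigcup_i\{w:wG_i=0,\ wF_i\in W_\ell\}.$$
Then $W_\ell$ is the union, over all words of length $\ell$, of the left kernels of the $\ell$-step reachability matrices of $\xi$. By hypothesis, $W_\ell\neq\{0\}$ for all $\ell$. These algebraic sets decrease, so by Hilbert's basis theorem they are eventually equal to one set $W\neq\{0\}$, which is a finite union of subspaces.

A real subspace contained in a finite union of subspaces lies in one of them. Hence, for each of the finitely many maximal subspaces $U$ of $W$, there are a mode $i$ and a maximal subspace $U'$ with $UG_i=0$ and $UF_i\subset U'$. Iterating this choice leads to a cycle. We obtain $q$-periodic sequences of nonzero subspaces $U_j$ and of modes $i_j$, $j\in\mathbb{Z}$, with $U_jG_{i_j}=0$ and $U_jF_{i_j}\subset U_{j+1}$.

Take $\sigma(t)=i_{-t-1}$. If $U_{-t}$ annihilates $\xi_t$, then $U_{-t-1}$ annihilates $\xi_{t+1}$, whatever $u_t$ is. Since $\xi_{t_0}=0$, the subspace $U_0$ annihilates $\xi_q,\xi_{2q},\ldots$ for every input. \qed

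\subsection{Proof of Proposition \ref{prop:stable}}\label{app:stable}
Take $P$ from Theorem \ref{thm:position} with $v=0$ and $\ell=n$, and let $P(\bu)\neq0$. Over all $\sigma$, consider the matrices $X_S$ with $|S|=n$, and the matrices $Z_S$ with $|S|=n+1$ and $\sigma$ not constant on $S$. There are finitely many of them. They are continuous in $v$, and by (i) and (iii) they are nonsingular at $v=0$. So there are $D>\varepsilon>0$ such that all their singular values are at least $D$ when $\|v\|_1\leq\varepsilon$.

For a set $S$ of the second kind, every $b$ satisfies $\|\mathbf{y}_S-X_S^\top b\|_1\geq D>\mathcal{J}(\hat A)$. Call a class $\hat\sigma^{-1}(j)$ large if it has more than $n$ elements. It follows that each large class is contained in one $I_i$.

Suppose that $k$ of the sets $I_i$ contain no large class. There are then at least $s-k$ large classes, so at most $k$ classes are not large. These must cover at least $k(n+1)$ samples, which forces $k=0$. Thus the $s$ classes are exactly the sets $I_i$, that is, $\hat\sigma=\pi\circ\sigma$. Finally, $\|X_{I_i}^\top\eta\|_1\geq D\|\eta\|_2$ for all $\eta$, and \eqref{eq:basic} gives the bound. \qed

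\subsection{Proof of Theorem \ref{thm:noise}}\label{app:noise}
We combine the counting argument of Theorem \ref{thm:main} with a blockwise small-ball estimate, as used for linear systems in \cite{Simchowitz18}. Put
$$\rho=\frac{\gamma\Delta}{64Ks},\qquad\epsilon=\frac{\gamma m}{64N},\qquad\zeta=\frac{\epsilon\rho}{9K\Lambda}.$$
Then $\zeta\leq\min\{\gamma/(64K),1/s\}$ and $3/\zeta\leq2^{17}\kappa$. Condition \eqref{eq:v} reads $\|v\|_1\leq m\epsilon\rho/4$.

\paragraph{Step 1: a counting estimate}
Let $\eta$ be a fixed unit vector. Given the inputs before time $t-\ell$, the variable $\eta^\top x_t$ is Gaussian with standard deviation at least $\gamma$. So the conditional probability that $|\eta^\top x_t|\leq c$ is at most $c/\gamma$.

Let $B_t$, $t\in J\subset\T$, be events such that $B_t$ is determined by the inputs up to time $t$, and has probability at most $p$ given those before $t-\ell$. Let $H$ be the number of these events which occur. If $J'$ is the part of $J$ in one residue class modulo $\ell+1$, successive conditioning gives $\mathbb{E}\exp(\sum_{t\in J'}1_{B_t})\leq e^{2p|J'|}$. H\"older's inequality over the $\ell+1$ classes yields $\mathbb{E}e^{H/(\ell+1)}\leq e^{2p|J|/(\ell+1)}$. Hence
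\begin{equation}\label{eq:tail}
\Pr\big(H\geq2p|J|+m/16\big)\leq e^{-m/(16(\ell+1))}.
\end{equation}

\paragraph{Step 2: three properties of the data}
Call $b\in\R^n$ \emph{far} if $\|b-a_i^\circ\|_2\geq\rho$ for all $i$. We claim that, with the stated probability, $\max_t\|x_t\|_2\leq K$ and the following hold.
\begin{enumerate}
\item[(A)] For each $i$, at most $N_i/8$ times $t\in I_i$ satisfy $|x_t^\top(a_i^\circ-a_j^\circ)|\leq2K\rho$ for some $j\neq i$.
\item[(B)] For each $i$ and each unit vector $\eta$, at most $N_i/8$ times $t\in I_i$ satisfy $|x_t^\top\eta|\leq\gamma/64$.
\item[(C)] For each far $b$, at most $m/8$ times $t\in\T$ satisfy $|x_t^\top(a^\circ_{\sigma(t)}-b)|\leq\epsilon\rho$.
\end{enumerate}

For (A), apply \eqref{eq:tail} with $p=2Ks\rho/(\gamma\Delta)=1/32$.

For (B), recall that any subset of the unit sphere of $\R^k$ contains a $\zeta$-net with at most $(3/\zeta)^k$ points. Apply \eqref{eq:tail} at each point of a net of the sphere of $\R^n$, with threshold $\gamma/32$ and $p=1/32$. Since $K\zeta\leq\gamma/64$, (B) follows.

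For (C), associate with a far $b$ the unit vector
$$\theta=(\theta_0,\theta')=\frac{(\Lambda,\,b-a_1^\circ)}{w},\qquad w=\sqrt{\Lambda^2+\|b-a_1^\circ\|_2^2},$$
and let $\Theta$ be the set of these vectors. The linear map $g_i(\theta)=\theta_0(a_i^\circ-a_1^\circ)/\Lambda-\theta'$ has norm at most $\sqrt2$, and $g_i(\theta)=(a_i^\circ-b)/w$. Since $w\leq2\Lambda+\|a_i^\circ-b\|_2$, we have $\|g_i\|_2\geq\rho/(3\Lambda)$ on $\Theta$. So $\bar g_i=g_i/\|g_i\|_2$ is $(9\Lambda/\rho)$-Lipschitz on $\Theta$. The inequality in (C) implies $|x_t^\top\bar g_{\sigma(t)}(\theta)|\leq\epsilon$. It therefore implies $|x_t^\top\bar g_{\sigma(t)}(\tilde\theta)|\leq2\epsilon$ at the nearest point $\tilde\theta$ of a $\zeta$-net of $\Theta$. Now apply \eqref{eq:tail} at each net point, with $J=\T$ and $p=2\epsilon/\gamma=m/(32N)$.

We have used \eqref{eq:tail} at most $s+s(3/\zeta)^n+(3/\zeta)^{n+1}\leq3(3/\zeta)^{n+1}$ times. By \eqref{eq:m}, the total failure probability is at most $\delta$. This proves the claim.

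\paragraph{Step 3: every mode is found}
Say that a column of $\hat A$ is near mode $j$ if its distance from $a_j^\circ$ is less than $\rho$. Since $\rho<\Delta/2$, a column is near at most one mode. Suppose that $k\geq1$ modes have no near column. Then at most $k$ columns are far.

These modes have $T\geq km$ samples in total. Discard the at most $T/8$ which are exceptional in (A), and the at most $km/8$ which are exceptional in (C) for a far column. At least $3m/4$ samples remain. If a remaining sample is assigned to a far column, then $e_t>\epsilon\rho$. Otherwise its column is near another mode, and $e_t>2K\rho-K\rho\geq\epsilon\rho$. Hence $\sum_te_t>3m\epsilon\rho/4>2\|v\|_1$, contrary to \eqref{eq:basic}. So each mode $i$ has exactly one near column $\hat a_{\pi(i)}$, and $\pi$ is a permutation.

\paragraph{Step 4: the bound}
Let $d_i=\|\hat a_{\pi(i)}-a_i^\circ\|_2<\rho$. If $d_i>0$, discard from $I_i$ the samples which are exceptional in (A), or in (B) for the direction of $\hat a_{\pi(i)}-a_i^\circ$. At least $3N_i/4$ remain. Those assigned to column $\pi(i)$ have $e_t\geq\gamma d_i/64$. The others have $e_t\geq K\rho\geq\gamma d_i/64$. By \eqref{eq:basic},
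$$\frac{3\gamma}{256}\sum_iN_id_i\leq2\|v\|_1,$$
which implies \eqref{eq:bound}. \qed

\end{document}
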